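# Counting the pieces of the optimality parameter for set partitioning master problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear fractional approximation scheme for column generation, the optimality parameter is a piecewise linear function of the incumbent cost. Each piece is one possible outcome of an approximation. We ask how many pieces a set partitioning master problem with $m$ rows and $n$ columns can have. There are at most $m$ when all vertices are integer. We show that the worst case is $m^{(1/2+o(1))m}$ when $m^2\le n\le 2^{m^{o(1)}}$. When $4m\le n\le m^a$ for a fixed $a<2$, it is $(\Theta(n/m))^{m/2}$, which matches the upper bound for arbitrary real matrices up to the constant in the base. These results use costs of $O(m\log m)$ bits. With one unit cost and all other costs zero, the worst case is still $m^{\Theta(m)}$.

*Keywords:* Column generation; Set partitioning; Linear fractional program; Parametric linear programming; Least core

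## 1. Introduction

Let the *master problem* (*MP*) be a feasible linear relaxation of a set partitioning model,

$$z^\star:=\min\ \mathbf c^\intercal\boldsymbol\lambda\quad\text{s.t.}\quad \mathbf A\boldsymbol\lambda=\mathbf 1,\ \ \boldsymbol\lambda\ge\mathbf 0,\tag{1}$$

where $\mathbf A\in\{0,1\}^{m\times n}$ has no zero column. The sum $s:=\mathbf 1^\intercal\boldsymbol\lambda$ then lies in $[1,m]$. Given an incumbent cost $z\ge z^\star$, Bouarab, Desaulniers, Desrosiers and Gauthier [5] solve the *approximation problem*

$$\mu(z):=\min\ \frac{\mathbf c^\intercal\boldsymbol\lambda-z}{\mathbf 1^\intercal\boldsymbol\lambda}\quad\text{s.t.}\quad \mathbf A\boldsymbol\lambda=\mathbf 1,\ \ \boldsymbol\lambda\ge\mathbf 0,\tag{2}$$

replace $z$ by the cost of its solution, and repeat. They show that $s$ and the *optimality parameter* $\mu$ increase until the *MP* is solved.

**Notation.** Logarithms are in base 2. Constants, including those hidden in asymptotic notation, are absolute unless stated otherwise. We write $x^+:=\max\{x,0\}$.

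The function $\mu$ is concave and piecewise linear on $[z^\star,\infty)$. Inside a piece, all solutions of (2) have the same cost and the same sum $s$, and the slope is $-1/s$. The number $N$ of pieces thus counts the different outcomes that an approximation can have, ties apart. If the vertices of (1) are integer, then $N\le m$. *How large can $N$ be when they are fractional?*

This is a question in parametric linear programming. Murty [13] gave examples with exponentially many pieces, and Carstensen [7] did so for networks. Amenta and Ziegler [2] attained the order of McMullen's upper bound [12] in fixed dimension, with unrestricted coefficients. For binary matrices, the examples known to us have only $2^{O(m)}$ pieces. Writing large coefficients in binary does not help, since it spends about $\log K$ rows to multiply the number of pieces by $K$.

Superexponential counts are known for the facets of 0/1-polytopes [4,8], and a polyhedron in $\mathbb R^m$ with a binary inequality matrix has at most $m!$ vertices [9]. Having many faces does not, however, mean that many are met along one line. The standard triangulation of the cube has $m!$ cells, and a line passes through the interiors of only $O(m^2)$ of them.

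Let $N(m,n,w)$ be the largest value of $N$ over all costs and all problems (1) with at most $m$ rows, $n$ columns, and $w$ ones per column. Put $\rho:=n/m$. For $2\le w\le m$ and $4m\le n\le2^m$, we prove

$$\log\min\{\rho,w\}-O(1+\delta)\ \le\ \frac2m\log N(m,n,w)\ \le\ \log\min\{\rho,\,w\log\rho\}+O(1),\tag{3}$$

where

$$\delta:=\frac{\log w}{\sqrt{\log w}+|\log(\rho/w)|}\le\sqrt{\log w}.$$

We also obtain $m^{\Omega(m)}$ pieces with a single nonzero cost. These bounds count possible outcomes. One run of the scheme may skip most of them, so we claim no lower bound on its number of iterations.

The upper bound follows from known results, and our contribution is the construction. It uses repeated folding, as do the deformed products of [2]. To simulate large coefficients at almost no cost in rows, it borrows Lindström's triangular system for coin weighing [10]. Related systems give the ill-conditioned binary matrices of Alon and Vu [1].

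Section 2 proves the upper bound. Section 3 presents the construction. Section 4 derives the two lower bounds and discusses special cases.

## 2. The pieces of the optimality parameter

We first identify the pieces with vertices of a plane curve, and then bound the number of these vertices.

### 2.1. The trade-off curve

The trade-off between the cost and the sum of the variables is the convex piecewise linear function

$$Z(s):=\min\{\mathbf c^\intercal\boldsymbol\lambda:\ \mathbf A\boldsymbol\lambda=\mathbf 1,\ \mathbf 1^\intercal\boldsymbol\lambda=s,\ \boldsymbol\lambda\ge\mathbf 0\}.\tag{4}$$

Let $s_1<\dots<s_V$ be its *vertices*, that is, its breakpoints and the ends of its domain.

**Proposition 1.** *If $s_r$ is the smallest minimizer of $Z$, then $N=r$. Moreover, there are positive costs for which the same matrix has $V$ pieces.*

**Proof.** The ratio $(Z(s)-z)/s$ is monotone between consecutive vertices, so $\mu(z)=\min_i(Z(s_i)-z)/s_i$. If $z>z^\star$, then $\mu(z)<0$. A minimizing $s_i$ also minimizes $Z(s)-\mu(z)s$, which gives $i\le r$.

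Conversely, for $i\le r$, the vertex $s_i$ is the unique minimizer of $Z(s)-us$ for all $u$ in an open interval of negative numbers. For $z=Z(s_i)-us_i>z^\star$, we then have $\mu(z)=u$, attained at $s_i$. This yields a piece of slope $-1/s_i$.

Subtracting a large constant from every cost makes $Z$ decreasing, so that $r=V$. Adding a large multiple of $\mathbf A^\intercal\mathbf 1$ then makes the costs positive and changes $Z$ by a constant. □

### 2.2. Upper bounds

We use two published results.

- A $D$-dimensional polytope with at most $n$ vertices has at most $2\binom n{\lfloor D/2\rfloor}$ facets [12].
- The convex hull of $n$ points in the Euclidean unit ball of $\mathbb R^d$ has volume at most $\big(C_0\sqrt{\log(1+n/d)}/d\big)^d$, where $C_0$ is a constant [3,6].

The comparison of volumes below follows the idea used in [9].

**Proposition 2.** *For $2\le w\le m$ and $4m\le n\le2^m$, the upper bound in (3) holds. In all cases, $N\le m!+1$.*

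**Proof.** Let $P$ be the convex hull of the columns $\mathbf a_j$, and let $d\le m$ be its dimension. We may assume $d\ge1$. On $P$, define

$$\chi(\mathbf x):=\min\{\mathbf c^\intercal\mathbf y:\ \mathbf A\mathbf y=\mathbf x,\ \mathbf 1^\intercal\mathbf y=1,\ \mathbf y\ge\mathbf 0\}.$$

The graph of $\chi$ is the lower boundary of the convex hull of the points $(\mathbf a_j,c_j)$. Its maximal affine parts divide $P$ into $\Gamma$ cells whose vertices are columns. Since $Z(s)=s\,\chi(\mathbf 1/s)$, the function $Z$ is affine while $\mathbf 1/s$ stays in one cell. Hence $N\le V\le\Gamma+1$.

The facet bound gives

$$\Gamma\le2\binom n{\lceil m/2\rceil}\le2(2e\rho)^{(m+1)/2}\le2^{O(m)}\rho^{m/2}.$$

Next, project onto $d$ coordinates that determine the points of the affine hull of $P$. The columns remain binary and have norm at most $\sqrt w$. Each projected cell contains a lattice simplex, so its volume is at least $1/d!$. Comparison with the unit cube gives $\Gamma\le m!$, and the volume bound gives

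$$\Gamma\le\big(C_0^2\,w\log(1+n/d)\big)^{d/2}.$$

Finally, $\log(1+n/d)\le(m/d)\log(1+\rho)$ and $(m/d)^d\le e^m$. Therefore $\Gamma\le2^{O(m)}(w\log\rho)^{m/2}$. □

## 3. The cascade

The construction is a sequence of levels. Each level uses two equations and turns one oscillation of its input into many oscillations of its output.

### 3.1. Triangular coordinates

Fix integers $t\ge5$ and $M\ge2^t$, and let $X:=\{0,\dots,M-1\}$. Indices with the same value of $\lfloor x/2^t\rfloor$ form a *page*. Let $T(x)$ be the set of positions of the ones among the $t$ lowest binary digits of $x$, and put $h(x):=|T(x)|$. Write $x\preceq y$ if the two indices share a page and $T(x)\subseteq T(y)$. This implies $x\le y$, so the indices below $y$ form a complete Boolean lattice inside $X$.

Let $\mathbf e_y$ be the indicator vector of $\{x:y\preceq x\}$. For $\mathbf f\in\mathbb R^X$, Möbius inversion reads

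$$\hat f(y):=\sum_{x\preceq y}(-1)^{h(y)-h(x)}f_x,\qquad \mathbf f=\sum_{y\in X}\hat f(y)\,\mathbf e_y.\tag{5}$$

If $h(y)\ge1$, half of the signs in the first sum are positive. In that case $|\hat f(y)|\le2^{h(y)-1}$ for binary $\mathbf f$, and $\hat f(y)=0$ when $\mathbf f$ is constant on each page. The next statement is Lindström's device.

**Proposition 3.** *Let $h(y)\ge1$, and let $j$ be an integer with $|j|\le2^{h(y)-1}$. There is a binary vector $\mathbf g$, supported on the page of $y$, with $\hat g(y)=j$ and $\hat g(y')=0$ for all $y'>y$.*

**Proof.** Choose $|j|$ subsets $S\subseteq T(y)$ for which $(-1)^{|T(y)\setminus S|}$ is the sign of $j$. On the page of $y$, set $g_x=1$ exactly when $T(x)\cap T(y)$ is a chosen subset. Then $\hat g(y)=j$, and the coefficients on other pages vanish. If $y'>y$ is on the same page, $T(y')$ contains a position outside $T(y)$. Flipping that digit cancels the terms of $\hat g(y')$ in pairs. □

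Fix a threshold $h_0$ with $5\le h_0\le t$. Call $y$ *high* if $h(y)\ge h_0$, and *low* otherwise. List the high indices in decreasing order, each twice, as $y_1,\dots,y_L$. Thus $L\le2M$. Put $R_i:=2^{h(y_i)-1}\ge16$.

Take four copies of $X$ as rows. *Level* $i$ uses copies 1 and 2 if $i$ is odd, and copies 3 and 4 otherwise. For $\mathbf f\in\mathbb R^{4M}$, let $\Phi_i(\mathbf f)\in\mathbb R^2$ consist of the values $\hat f(y_i)/R_i$ on these two copies. For every integer pair $\mathbf v$ with $\|\mathbf v\|_\infty\le R_i$, Proposition 3 gives a binary vector $\mathbf G_i(\mathbf v)$, supported on these copies, such that

$$\Phi_i(\mathbf G_i(\mathbf v))=\mathbf v/R_i,\qquad \Phi_j(\mathbf G_i(\mathbf v))=\mathbf 0\quad\text{for } j<i\text{ and for }j=i+1.\tag{6}$$

### 3.2. The columns

Choose integers $1\le K_i\le Q_i\le R_i/8$. The *slopes* of level $i$ are the fractions in $[-2,2]$ whose reduced denominators are at most $K_i$. By repeatedly doubling numerator and denominator, write each slope as $p/q$ with $Q_i/2<q\le Q_i$. Give the slopes alternating signs $\sigma=\pm1$ in increasing order.

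A half-open unit interval contains $\nu(K):=\sum_{q\le K}\varphi(q)$ fractions with denominator at most $K$, where $\varphi$ is Euler's function. At least half of the pairs in $\{1,\dots,K\}^2$ are coprime, because the reciprocal squares of the primes sum to less than $1/2$. Hence $K^2/4\le\nu(K)\le K^2$, and level $i$ has $4\nu(K_i)+1\le5K_i^2$ slopes.

Each slope of level $i$ gives a *level column*

$$\mathbf f:=\mathbf G_i(-q,-p)+\mathbf G_{i+1}(R_{i+1},\sigma R_{i+1}),\tag{7}$$

where the second term is omitted for $i=L$. The two terms occupy different copies, so $\mathbf f$ is binary. Level 0 has the two columns $\mathbf G_1(R_1,\pm R_1)$, with signs $\pm1$ and variables $\lambda_\pm$. By (6), a column of level $i$ satisfies, for $1\le j\le L$,

$$\Phi_j(\mathbf f)=\begin{cases}\mathbf 0,&j<i,\\ -(q,p)/R_i,&j=i,\\ (1,\sigma),&j=i+1,\end{cases}\qquad\text{and always}\quad\|\Phi_j(\mathbf f)\|_\infty\le1.\tag{8}$$

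On each copy, add the indicator vector of each page as a *page column*. For each low $y$ with $h(y)\ge1$, also add two *correctors*: $\mathbf e_y$ and its complement within its page.

A *budget row* for a group of columns has a one in each of these columns and in a new slack column. Give each page column its own budget row. Give all level columns and correctors one common budget row.

We call the resulting set partitioning system a *cascade*. It has $4M+4\lceil M/2^t\rceil+1$ rows and at most $5\sum_iK_i^2+8M+3$ columns, each with at most $2^{t+2}+1$ ones. Every column meets exactly one budget row, so the sum of its variables is constant.

The maps $\Phi_i$ vanish on $\mathbf 1$, on page columns and on correctors. Every solution therefore satisfies

$$\sum_{\text{level columns }\mathbf f}\lambda_{\mathbf f}\,\Phi_i(\mathbf f)=\mathbf 0,\qquad i=1,\dots,L.\tag{9}$$

By (8), the $i$th of these equations is

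$$\sum_{\mathbf f\text{ in level }i}\lambda_{\mathbf f}\,(q,p)=R_i\mathbf v_i,\qquad\text{where}\quad \mathbf v_i:=\sum_{\mathbf f\text{ in levels}<i}\lambda_{\mathbf f}\,\Phi_i(\mathbf f).\tag{10}$$

Let $\Lambda_i$ be the sum of the variables of level $i$, and let $\Lambda:=\sum_i\Lambda_i$.

**Proposition 4.**

*(a) Suppose nonnegative values on levels $0,\dots,i-1$ satisfy $\Lambda_0>0$ and the first $i-1$ equations (9). Then $v_{i1}>0$ and $|v_{i2}/v_{i1}|\le2$, so (10) has a nonnegative solution. Every such solution satisfies*

$$\frac23\frac{R_i}{Q_i}\le\frac{\Lambda_i}{\Lambda_{i-1}}\le\frac83\frac{R_i}{Q_i}.\tag{11}$$

*If level $i-1$ uses only columns of sign $\sigma$, then $\sigma v_{i2}/v_{i1}\ge1/2$.*

*(b) Nonnegative level variables satisfying (9) and $5M^2\Lambda\le1$ extend to a nonnegative solution of the cascade.*

**Proof.** (a) We use induction on $i$. Since $R_j/Q_j\ge8$, the earlier cases of (11) give $\Lambda_j\ge4\Lambda_{j-1}$ for $1\le j<i$. Hence $\sum_{j\le i-2}\Lambda_j\le\Lambda_{i-1}/3$, and (8) gives

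$$\Big\|\mathbf v_i-\sum_{\mathbf f\text{ in level }i-1}\lambda_{\mathbf f}\,(1,\sigma)\Big\|_\infty\le\Lambda_{i-1}/3.$$

Thus $\frac23\Lambda_{i-1}\le v_{i1}\le\frac43\Lambda_{i-1}$ and $|v_{i2}|\le\frac43\Lambda_{i-1}$. If only the sign $\sigma$ is used, then also $\sigma v_{i2}\ge\frac23\Lambda_{i-1}$. The first coordinate of (10), together with $Q_i/2<q\le Q_i$, gives (11).

(b) Let $\mathbf F$ be the weighted sum of the level columns. On each copy, $\hat F(y)=0$ for high $y$. For low $y$ with $h(y)\ge1$, cancel $\hat F(y)$ by giving weight $|\hat F(y)|\le M\Lambda$ to the appropriate corrector. The total weight used is at most $\Lambda+4M^2\Lambda\le1$. By (5), the resulting vector is constant on each page, with a value in $[0,1]$. The page columns and slacks complete the solution. □

Since the level sums grow, the cascade needs a very small input. A second cascade can supply it.

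**Proposition 5.** *For integers $B\ge1$ and $t\ge16$, there is a set partitioning system with a unique nonnegative solution, in which some variable has a value $\varepsilon\in(0,2^{-B}]$. It has $O(B/t+2^t)$ rows, no more columns than rows, and at most $2^{t+2}+1$ ones per column.*

**Proof.** Take a cascade with $h_0=5$ and $K_i=Q_i=1$. Let $M$ be the smallest multiple of $2^t$ that is at least $2B/t$. In any solution with $\Lambda_0>0$, (11) gives

$$\log\frac{\Lambda_L}{\Lambda_0}\ge\sum_{i=1}^L(h(y_i)-2)\ge2\sum_{y\in X}(h(y)-4)=M(t-8)\ge B.$$

The common budget row imposes $\Lambda_L\le1$, so $\Lambda_0\le2^{-B}$. By Proposition 4 and scaling, some solution has $\Lambda_0>0$. Hence some vertex of the bounded feasible set does too. Keep only the columns in the support of that vertex. They are linearly independent, so the solution becomes unique. □

Place such a system beside a cascade, and call its distinguished variable $\lambda_\varepsilon$. *Link* the two with new variables $u,u'\ge0$ and the rows

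$$\lambda_\varepsilon+u=1,\qquad\lambda_++\lambda_-+u=1,\qquad\lambda_++u'=1.\tag{12}$$

The result has the form (1). All its solutions satisfy $\Lambda_0=\varepsilon$ and $s=\text{constant}-\lambda_+$.

### 3.3. The costs

From now on, the main cascade has $Q_i=R_i/8$ and $2\le K_i\le K$ for an integer $K$. Put $\eta:=2^{-12}K^{-6}$.

For $\tau\in[0,\varepsilon]$, define level variables $\boldsymbol\lambda(\tau)$ as follows. Set $\lambda_+=\tau$ and $\lambda_-=\varepsilon-\tau$. For $i=1,\dots,L$, solve (10) using two consecutive slopes that enclose $v_{i2}/v_{i1}$. By Proposition 4(a), this defines a continuous curve. By (11), we have $4\le\Lambda_i/\Lambda_{i-1}\le32$, so $\Lambda\le\frac43\,2^{10M}\varepsilon$ along the curve.

**Proposition 6.** *Suppose a master problem containing these level variables has the following properties.*

1. *Every feasible solution satisfies (9), $\Lambda_0=\varepsilon$, and $s=\text{constant}-\lambda_+$.*
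2. *Every $\boldsymbol\lambda(\tau)$ extends to a feasible solution.*
3. *On the feasible set, the objective equals*

$$\sum_{i=1}^L\alpha_i\sum_{\mathbf f\text{ in level }i}\Big(\frac{p^2}{qR_i}+e_{\mathbf f}\Big)\lambda_{\mathbf f},\qquad\text{where }|e_{\mathbf f}|\le\eta,\quad0<\alpha_{i+1}\le\eta\alpha_i.\tag{13}$$

*Then $V\ge\frac12\prod_{i=1}^L(K_i^2/4)$.*

**Proof.** *Optimality.* Fix $\tau$. We show that every cheapest solution with $\lambda_+=\tau$ has level variables $\boldsymbol\lambda(\tau)$. By (9), we may add $\sum_j\boldsymbol\pi_j^\intercal\Phi_j(\mathbf f)$ to the coefficient of each level variable, for any $\boldsymbol\pi_j\in\mathbb R^2$. We choose these multipliers backwards from $j=L$, maintaining $\|\boldsymbol\pi_j\|_1\le10\alpha_j$.

At level $i$, write $\xi=p/q$ and $\omega=q/R_i>1/16$. Since $\sum_{j>i}\|\boldsymbol\pi_j\|_1\le20\eta\alpha_i$, the modified coefficient has the form

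$$\omega\big[\alpha_i(\xi^2+e(\xi))-\boldsymbol\pi_i^\intercal(1,\xi)\big],\qquad|e(\xi)|\le16\cdot21\eta\le400\eta.$$

Let $\xi',\xi''$ be the consecutive slopes used to define $\boldsymbol\lambda(\tau)$. Let $\ell$ be the affine function that agrees with $e$ at these two slopes. Choose $\boldsymbol\pi_i$ so that

$$\boldsymbol\pi_i^\intercal(1,\xi)=\alpha_i\big[(\xi'+\xi'')\xi-\xi'\xi''+\ell(\xi)\big].$$

Distinct slopes differ by at least $K^{-2}$, so $|\ell'|\le800\eta K^2$. Both coefficients of $\ell$ are then at most 1 in absolute value, which gives $\|\boldsymbol\pi_i\|_1\le10\alpha_i$. The modified coefficient becomes

$$\omega\alpha_i\big[(\xi-\xi')(\xi-\xi'')+e(\xi)-\ell(\xi)\big].$$

It is zero at $\xi'$ and $\xi''$. At every other slope it is positive, because

$$(\xi-\xi')(\xi-\xi'')\ge K^{-4}>4000\eta K^2\ge|e(\xi)-\ell(\xi)|.$$

Level 0 is fixed, and $\boldsymbol\lambda(\tau)$ extends to a feasible solution. A cheapest solution therefore uses only the chosen pairs of slopes. Equations (10) then force its level variables to equal $\boldsymbol\lambda(\tau)$.

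*Folding.* Call a closed subinterval of $[0,\varepsilon]$ an *$i$-sweep* if level $i$ of $\boldsymbol\lambda(\tau)$ uses only the sign $+1$ at one end and only the sign $-1$ at the other. The whole interval is a 0-sweep.

By Proposition 4(a), across an $(i-1)$-sweep the continuous function $v_{i2}/v_{i1}$ runs from at most $-1/2$ to at least $1/2$. Starting at the lower value, mark the first time it equals each of the $\nu(K_i)+1$ slopes in $[-1/2,1/2]$. At each mark, level $i$ uses a single column, and the signs alternate from one mark to the next. This gives $\nu(K_i)$ $i$-sweeps with disjoint interiors. By induction, there are $\prod_i\nu(K_i)$ $L$-sweeps with disjoint interiors.

*Counting.* Regard $Z$ as a function of $\tau$, and suppose it is affine on an interval $J$. Convex combinations of optimal solutions at the ends of $J$ are optimal. By the uniqueness just proved, $\boldsymbol\lambda(\tau)$ is affine on $J$. The total weights of the two signs at level $L$ are thus nonnegative affine functions on $J$.

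If an $L$-sweep lay in the interior of $J$, each of these functions would vanish at an interior point, and hence on all of $J$. This contradicts $\Lambda_L>0$. Every $L$-sweep therefore contains a vertex of $Z$, and a vertex belongs to at most two of our sweeps. □

## 4. Two lower bounds

It remains to choose the parameters, first with general costs and then with a single nonzero cost.

### 4.1. General costs

**Proposition 7.** *For $2\le w\le m$ and $4m\le n\le2^m$, the lower bound in (3) holds, with positive integer costs of $O(m\log m)$ bits.*

**Proof.** The claim is trivial when $\min\{\rho,w\}$ is below any fixed constant, so assume that both are large. Set

$$t:=\lfloor\log w\rfloor-4,\qquad\kappa:=\lfloor\tfrac12\log\rho\rfloor-1,\qquad K:=2^\kappa.$$

Take a cascade with $h_0=5$, $K_i=\min\{K,R_i/8\}$ and $M\ge2^t$. Link it by (12) to the system of Proposition 5 with parameters $B=11M$ and $\lfloor t/2\rfloor$.

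*Size.* The total number of rows is at most $4M(1+C_1/t)$ for a constant $C_1$. Choose $M:=\lfloor m/(4+4C_1/t)\rfloor$. Since $t$ is large and $2^t\le m/16$, we have $M\ge2^t$ and $4M=m(1-O(1/t))$. There are at most

$$10MK^2+8M+m+5\le4mK^2\le n$$

columns, each with at most $5\cdot2^t\le w$ ones.

*Costs.* Give each column of level $i\ge1$ the integer cost $\eta^{i-L}\lfloor p^2/(qR_i\eta)\rfloor$, and give all other columns cost zero. This has the form (13) with $\alpha_i=\eta^{i-L-1}$. Along $\boldsymbol\lambda(\tau)$, we have $5M^2\Lambda\le\frac{20}3M^22^{-M}\le1$. Thus Propositions 4(b) and 6 apply.

These costs have $O(m\log m)$ bits. The shifts in Proposition 1 can be integers of the same length, because each vertex of (1) has a common denominator of at most $m!$. After these shifts, $N=V$.

*Number of pieces.* Let $E$ be the average of $\min\{\kappa,h(y)\}$ over $X$. We have $\log K_i=\min\{\kappa,h(y_i)-4\}$, every high index occurs twice, and low indices have $h(y)\le4$. Proposition 6 therefore gives $\log N\ge4M(E-5)-1$. Since $E\le t$,

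$$\frac2m\log N\ge2E-O(1).\tag{14}$$

For $0\le j<t$, at least $(M-2^j)/2$ elements of $X$ have digit $j$ equal to one. The average of $h$ is thus at least $(t-1)/2$. Put $Y:=|h-t/2|$ and $D:=|\kappa-t/2|$. The average of $Y^2$ on a complete page is $t/4$. Completing the last page at most doubles $|X|$, so the average of $Y^2$ on $X$ is at most $t/2$.

If $\kappa\ge t/2$, then $\min\{\kappa,h\}\ge h-(Y-D)^+$. Otherwise, $\min\{\kappa,h\}\ge\kappa-(Y-D)^+$. Moreover, $(Y-D)^+\le\min\{Y,Y^2/(4D)\}$, where division by zero gives $+\infty$. Averaging yields

$$E\ge\min\{\kappa,t/2\}-\frac12-\min\Big\{\sqrt t,\frac tD\Big\}\ge\min\{\kappa,t/2\}-\frac12-\frac{2t}{\sqrt t+D}.$$

Finally, $2\kappa=\log\rho+O(1)$ and $t=\log w+O(1)$. Hence $2E\ge\log\min\{\rho,w\}-O(1+\delta)$, and (14) completes the proof. □

### 4.2. A single nonzero cost

The large costs can be moved into the binary matrix, at the price of a constant factor in the number of rows.

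**Proposition 8.** *For all sufficiently large $m$, there is a problem (1) with at most $m$ rows and $m^2$ columns, in which one column costs 1 and all others cost 0, such that $N\ge m^{\Omega(m)}$.*

**Proof.** For large $t$, take $M=2^t$, $h_0=\lceil t/2\rceil$ and $K_i=K=2^{\lfloor t/13\rfloor}$. Then $L\ge M$. Put $\gamma:=\eta/8$. Since $1/\gamma=2^{15}K^6$ is a power of two not exceeding $R_i$, the number $\gamma R_i$ is an integer.

Add a fifth and a sixth copy of $X$, with page columns, correctors and budget rows as before. Assign them to the odd and even levels, respectively. Let $\psi_i(\mathbf f)$ be $\hat f(y_i)/R_i$ on the new copy of level $i$. For each multiple $v\in[-1,1]$ of $\gamma$, Proposition 3 gives a binary vector $\mathbf g_i(v)$ on that copy. It has $\psi_i=v$, and $\psi_j=0$ for $j<i$ and for $j=i+1$. We make two changes.

- To each column $\mathbf f$ of level $i\ge1$, append $\mathbf g_i(v_{\mathbf f})$, where $v_{\mathbf f}$ is a multiple of $\gamma$ with $3\gamma\le v_{\mathbf f}-p^2/(qR_i)\le4\gamma$. This is possible because $p^2/(qR_i)\le1/2$.
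- Add the columns $\mathbf r_i:=\mathbf g_i(\gamma)+\mathbf g_{i+1}(-1)$ for $1\le i<L$, their complements on the two new copies, and $\mathbf r_L:=\mathbf g_L(-1)$. All of them join the common budget row.

The column $\mathbf r_L$ costs 1, and all others cost 0. Link the system by (12) to the one in Proposition 5 with parameters $B$ and $t$, where $B$ is chosen below. Property 1 of Proposition 6 holds as before.

To verify property 3, set $\alpha_L:=1$ and define backwards

$$\gamma\alpha_i:=\alpha_{i+1}-\sum_{j\ge i+2}\alpha_j\psi_j(\mathbf r_i).$$

By induction, $0<\alpha_{i+1}\le2\gamma\alpha_i$. Indeed, the later inequalities bound the sum in absolute value by $3\gamma\alpha_{i+1}\le\alpha_{i+1}/2$.

The functional $\Psi:=\sum_j\alpha_j\psi_j$ vanishes on $\mathbf 1$, on page columns and on correctors. It also vanishes on $\mathbf r_i$ and its complement for $i<L$, whereas $\Psi(\mathbf r_L)=-1$. For a column of level $i\ge1$, we have $|\Psi(\mathbf f)-\alpha_iv_{\mathbf f}|\le3\gamma\alpha_i$, so

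$$\Psi(\mathbf f)=\alpha_i\Big(\frac{p^2}{qR_i}+e_{\mathbf f}\Big),\qquad0\le e_{\mathbf f}\le7\gamma<\eta.$$

Applying $\Psi$ to the new rows shows that the variable of $\mathbf r_L$ equals (13).

For property 2, let $\mathbf F$ be the contribution of $\boldsymbol\lambda(\tau)$ to the new copies. The system

$$\psi_i\Big(\mathbf F+\sum_j\beta_j\mathbf r_j\Big)=0,\qquad i=1,\dots,L,$$

is triangular, with diagonal entries $\gamma,\dots,\gamma,-1$. Its solution satisfies $|\beta_i|\le\gamma^{-1}(\Lambda+\sum_{j<i}|\beta_j|)$. Hence

$$\Lambda+\sum_j|\beta_j|\le(1+1/\gamma)^L\Lambda\le2^{O(Mt)}\varepsilon.$$

Applying $\Psi$ gives $\beta_L=\Psi(\mathbf F)\ge0$. A negative $\beta_j$ with $j<L$ is realized by giving weight $|\beta_j|$ to the complement of $\mathbf r_j$. Correcting all six copies as in Proposition 4(b) multiplies the total weight by at most $7M^2$. For a suitable $B=O(Mt)$, that weight is at most 1, and the solution can be completed.

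The instance has $O(M)$ rows and $O(MK^2)$ columns. Proposition 6 gives $V\ge\frac12(K^2/4)^M=2^{\Omega(Mt)}$. Replacing $\lambda_+$ by $\lambda_-$ in the last row of (12) reflects the graph of $Z$. By Proposition 1, one of the two versions has $N\ge V/2$. Choosing $t$ as large as the limit of $m$ rows allows gives $M=\Theta(m)$ and proves the claim. □

### 4.3. Special cases

**Few columns.** Fix $a<2$, and let $w=m$ and $4m\le n\le m^a$. Then $\delta\le1/(2-a)$, and (3) gives

$$N(m,n,m)=\big(\Theta(n/m)\big)^{m/2},$$

with constants depending on $a$. The facet bound in Proposition 2 holds for any real matrix. In this range, requiring a binary matrix and a unit right-hand side therefore changes at most the constant in the base.

**Many columns.** If $m^2\le n\le2^{m^{o(1)}}$, then $\rho\ge m$ and $\log\rho=m^{o(1)}$. Hence

$$N(m,n,m)=m^{(1/2+o(1))m}.$$

The leading exponent thus stops growing at about $m^2$ columns and stays at $1/2$ throughout this range. With no restriction on $n$, we obtain only that the worst case lies between $(\Omega(m))^{m/2}$ and $m!+1$. The constant in its exponent remains open.

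**Cost games.** View the rows as players and the columns as coalitions. By the duality in [5],

$$\mu(z)=\max\{\mu:\ \mathbf A^\intercal\boldsymbol\pi+\mu\mathbf 1\le\mathbf c,\ \mathbf 1^\intercal\boldsymbol\pi=z\}.$$

Thus $-\mu(z)$ is the least core value when the amount $z$ must be shared. As a function of the subsidy given to the grand coalition, this is the penalty–subsidy function of Liu, Qi and Xu [11].

Take the instance of Proposition 7 with $w=m$ and $n=m^3$. Pad it to $m$ rows with singletons, and keep the cheapest copy of any repeated column. No column covers every row. Give the grand coalition a cost beyond the last breakpoint. Optimal dual solutions can be chosen bounded over the resulting compact range of $z$, by interpolating between breakpoints. All remaining coalitions can therefore be given costs too large to matter.

It follows that the penalty–subsidy function of an $m$-player cost game, not required to be subadditive, can have $(\Omega(m))^{m/2}$ breakpoints. They cannot be listed in time polynomial in the input size, even when all $2^m$ coalition costs are given explicitly.
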